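# In-Context Estimation in Exponential Families Takes ⌈1 + d/4⌉ Attention Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention head reproduces the Bayes posterior of an exponential family when its keys contain the natural parameters. In context, those parameters are unknown and attention sees only labeled examples. We determine how well it can then do. For three or more classes and observations of intrinsic dimension $d$, the smallest excess squared error of an $H$-head softmax layer on $n$ examples is
$$n^{-\min\{1,\;4H/(d+4)\}+o(1)}.$$
Exactly $\lceil 1+d/4\rceil$ heads are therefore necessary and sufficient for the parametric exponent. The lower bound allows arbitrary scores and values, so it holds at every width, precision and temperature. Fisher curvature does not enter the law. Bernoulli and Poisson models need one head, while the constant-curvature Gaussian model needs a number linear in its dimension. We also show that no layer with fixed, integrable scores and values converges to the Bayes estimator. The upper bound uses an exact extrapolation identity across heads. The lower bound continues the posterior to complex contexts, where its poles must be matched by zeros of the softmax denominators.

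## 1. Introduction

A pretrained transformer can learn a task from the examples in its prompt (Garg et al., 2022), and this ability is often read as implicit Bayesian inference (Xie et al., 2022). In-context estimation (ICE) makes that reading precise. The prompt contains labeled observations from a hidden context, and the model must return the posterior of the label of a new observation. Kunde et al. (2025) showed that one softmax head does this in the long-prompt limit for a Gaussian channel with constant-modulus symbols.

Rubacher (2026) developed the connection for general exponential families. There, one head is exactly Bayes if its keys are the natural parameters. A shared quadratic metric suffices only when the Fisher curvature is constant, and several heads can approximate varying curvature. In those results the parameters are supplied by an oracle or estimated outside the attention layer.

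Two questions remain when attention has to do the estimation itself: (i) how close to Bayes can it get on a prompt of length $n$, and (ii) which property of the model decides how many heads it needs? We answer both, with matching exponents.

The mechanism is as follows. The denominator of a head is a positive kernel estimate, and it has to imitate the normalizer in Bayes' rule. Positivity forces such a kernel to localize at the query, even though the model is parametric. Bias and sampling noise then leave an error $\delta=n^{-2/(d+4)}$. With $H$ heads the errors of the denominators can be made to multiply, which gives $\delta^H$. No arrangement of heads does better.

**Contributions.**

- **The Head-Count Law.** We find the optimal risk exponent for every number of heads and every dimension (Theorem 1), and hence the exact number of heads needed for the parametric exponent (Corollary 1).
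- **A Construction That Cancels Noise as Well as Bias.** An identity for $H$ nearly equal heads (Lemma 2) attains the law with inner-product scores and label values (Theorem 2).
- **No Fixed Layer Is Bayes.** A rigidity property of softmax denominators (Proposition 1) shows that fixed integrable heads have a positive error floor (Theorem 3). With two classes this fails, and so does the law (Proposition 2).
- **A Converse for Arbitrary Heads.** The finite-$n$ lower bound (Theorem 4) assumes nothing about the scores or values, not even that the denominators concentrate.

## 2. Setup

### 2.1. Exponential-Family Episodes

We identify an observation with its sufficient statistic $y\in\mathbb R^k$. Let $\nu$ be a probability measure on $\mathbb R^k$ that is not a point mass, and suppose that $Z(\eta)=\int e^{\eta^\top y}d\nu(y)$ is finite for all $\eta\in\mathbb R^k$. The family consists of the $\nu$-densities
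$$p_\eta(y)=e^{\eta^\top y}/Z(\eta).$$

The classes are $\mathcal X=\{1,\dots,C\}$, with prior probabilities $\pi_x>0$. A context $\theta=(\eta_1,\dots,\eta_C)$ is drawn from a law $\Pi$ on $\mathbb R^{kC}$ with compact support and a Lebesgue density. Given $\theta$, a token $z=(x,y)$ has density $p_\theta(z)=p_{\eta_x}(y)$ with respect to $\mu=\pi\otimes\nu$. The prompt consists of $n$ independent tokens $z_t=(x_t,y_t)$. The query $y$ is the observation of one further token.

Fix a nonconstant function $g$ from $\mathcal X$ to a Euclidean space. The target is the posterior mean
$$\bar g(y,\theta)=\frac{\sum_x g(x)\,\pi_xp_{\eta_x}(y)}{\sum_x\pi_xp_{\eta_x}(y)}.\tag{1}$$
Taking $g(x)$ to be the one-hot vector of $x$ gives the whole posterior.

**Assumption 1** (Intrinsic dimension $d\ge0$).

(a) For $y$ in a set of positive $\nu$-measure, $\sup_{r>0}r^{-d}\nu(B(y,r))<\infty$.

(b) There are a constant $c_0$ and a function $G\ge1$ with $\int G(y)e^{-c_0|y|}d\nu<\infty$ such that the following holds. For $\nu$-almost every $y$ and every $r\in(0,1]$, some $\nu$-probability density $\kappa_{y,r}$ supported in $B(y,r)$ satisfies
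$$\kappa_{y,r}\le G(y)r^{-d},\qquad \Big|\int (y'-y)\kappa_{y,r}(y')\,d\nu(y')\Big|\le c_0r^2 .$$

**Examples.** Part (a) is immediate in each of the following cases, so we indicate (b).

- *Gaussian location in $\mathbb R^d$, with any nonsingular covariance.* Let $\kappa_{y,r}\nu$ be uniform on $B(y,r)$. Let $G(y)$ be $ce^{c|y|}$ divided by the Lebesgue density of $\nu$.
- *Bernoulli, multinomial and Poisson vectors of any length.* Here $d=0$. Let $\kappa_{y,r}\nu$ be the point mass at $y$, and let $G(y)=1/\nu(\{y\})$.
- *A compact $C^2$ submanifold of dimension $d$ without boundary, carrying a density bounded above and below.* Lift the uniform law on a tangent disc of radius $cr$, and take $G$ constant. This covers the von Mises–Fisher and Fisher–Bingham families on the sphere $S^d$.

### 2.2. Multi-Head Attention

An $H$-head layer outputs
$$f(y;z_1,\dots,z_n)=\sum_{h=1}^H\frac{\sum_{t=1}^n e^{s_h(y,z_t)}\,v_h(y,z_t)}{\sum_{t=1}^n e^{s_h(y,z_t)}}.\tag{2}$$
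As in Kunde et al. (2025) and Rubacher (2026), this output is itself the estimate. The scores $s_h$ and values $v_h$ are arbitrary finite measurable functions. They may depend on $n,\nu,\pi$ and $\Pi$, but not on $\theta$.

The class includes every token embedding and all query, key, value and output matrices. It includes a residual connection, which can be absorbed into the values. It also includes attention to the query token or to a sink, whose contribution can be spread evenly over the $n$ tokens.

Define
$$\mathcal R_n(f)=\mathbb E\|f-\bar g(y,\theta)\|^2,\qquad \mathcal R_n^\star(H)=\inf_f\mathcal R_n(f),$$
where the infimum is over $H$-head layers. Thus $\mathcal R_n(f)$ is the population squared loss for predicting $g$ of the query label, minus the loss of the oracle that knows $\theta$.

### 2.3. Asymptotic Notation

The model and $H$ are fixed as $n\to\infty$. We write $a_n\lesssim b_n$ if $a_n\le n^{o(1)}b_n$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$.

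All exponential moments of $\nu$ are finite. Hence there are radii $L_n=o(\log n)$ for which the complement of $B_n=B(0,L_n)$ has negligible $\nu$-measure. For each fixed $c$, Cauchy–Schwarz shows that $\int_{B_n^c}e^{c|y|}d\nu$ is negligible, while $e^{c|y|}\lesssim1$ on $B_n$. In particular, $1\lesssim p_\eta\lesssim1$ on $B_n$, uniformly over bounded real $\eta$.

## 3. Attention as a Rate-Optimal Estimator

**Theorem 1** (Head-count law). *Let $C\ge3$ and let Assumption 1 hold. For every $H\ge1$,*
$$\mathcal R_n^\star(H)=n^{-\alpha+o(1)},\qquad \alpha=\min\Big\{1,\frac{4H}{d+4}\Big\}.$$

*Proof.* Theorem 2 gives the upper bound and Theorem 4 gives the lower bound. $\square$

**Corollary 1** (Sharp boundary for the parametric exponent). *Under the same hypotheses, $\mathcal R_n^\star(H)=n^{-1+o(1)}$ if and only if $H\ge\lceil1+d/4\rceil$.*

No estimator of any kind has risk $o(1/n)$ (Appendix A).

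**Interpretation.** A single head converges at the nonparametric rate $n^{-4/(d+4)}$, although the task has finitely many parameters. Each further head contributes the same factor again, until the statistical limit is reached.

| Family | Fisher curvature | Best one-head risk | Heads for $n^{-1+o(1)}$ |
|---|---|---|---|
| Bernoulli or Poisson, any length | varies | $n^{-1+o(1)}$ | 1 |
| Gaussian in $\mathbb R^4$ | constant | $n^{-1/2+o(1)}$ | 2 |
| Gaussian in $\mathbb R^{64}$ | constant | $n^{-1/17+o(1)}$ | 17 |
| Fisher–Bingham on $S^{64}$ | varies | $n^{-1/17+o(1)}$ | 17 |

Curvature decides whether one quadratic metric can score known class means (Rubacher, 2026). When the features are unrestricted and the means are unknown, the head count depends only on $d$.

## 4. Construction: From Positive Kernels to Signed Kernels

A kernel that may take negative values can estimate the likelihood at nearly the parametric rate. Softmax cannot use such a kernel directly, so we reach it by extrapolating from positive ones.

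### 4.1. A Signed Kernel for the Likelihood

**Lemma 1** (Signed reproducing kernel). *There are a kernel $S(y,y')$, vanishing for $y'\notin B_n$, and a function $\Lambda\ge1$ on $B_n$ such that*
$$\|S(y,\cdot)\|_{L^2(\nu)}\le\Lambda(y),\qquad \|S(y,\cdot)\|_\infty\le\sqrt n\,\Lambda(y),\qquad \int_{B_n}\min\{1,\Lambda^2/n\}\,d\nu\lesssim \frac1n .$$
*Moreover, for all large $n$, almost every $y\in B_n$, and all $\eta$ in a given bounded set,*
$$\Big|\int S(y,y')p_\eta(y')\,d\nu(y')-p_\eta(y)\Big|\le\Lambda(y)/n.$$

*Proof.* Give $L^1(\nu|_{B_n})$ the equivalent norm
$$\|P\|=\inf\{\|P'\|_2+\sqrt n\|P''\|_1:\ P=P'+P''\}.$$
The polynomials of degree at most $\ell=\lceil\log n\rceil$ form a subspace of dimension at most $(\ell+1)^k\lesssim1$. By Auerbach's lemma, this subspace has a basis $(P_i)$ of unit vectors whose coordinate functionals have norm one. By Hahn–Banach, these functionals are represented by functions $\psi_i$ with $\|\psi_i\|_2\le1$ and $\|\psi_i\|_\infty\le\sqrt n$. Put
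$$S(y,y')=\sum_iP_i(y)\psi_i(y'),\qquad \Lambda=1+\sum_i|P_i|.$$
The first two bounds follow.

For the third, split $P_i=P_i'+P_i''$ with $\|P_i'\|_2+\sqrt n\|P_i''\|_1\le2$. Use $\min\{1,a^2/n\}\le a^2/n$ for $P_i'$ and $\min\{1,a^2/n\}\le|a|/\sqrt n$ for $P_i''$.

Finally, $S$ reproduces polynomials of degree at most $\ell$. The degree-$\ell$ Taylor polynomial of $p_\eta$ has error at most $ce^{cL_n}(cL_n/\ell)^{\ell+1}$ on $B_n$. This is negligible because $L_n=o(\ell)$. $\square$

### 4.2. Exact Extrapolation Across Heads

For distinct nodes $\tau_1,\dots,\tau_H$, let $a_h=\prod_{j\ne h}(1-\tau_j)/(\tau_h-\tau_j)$. These are the Lagrange weights for evaluation at $1$, and they sum to one.

**Lemma 2** (Denominator errors multiply). *Let $U,V\in\mathbb R^C$ have coordinate sums $u$ and $v\neq0$. Suppose that $D(\tau)=(1-\tau)u+\tau v$ is nonzero at each node. Then*
$$\sum_{h=1}^Ha_h\frac{(1-\tau_h)U+\tau_hV}{D(\tau_h)}=\frac Vv+\Big(U-\frac uvV\Big)(u-v)^{H-1}\prod_{h=1}^H\frac{1-\tau_h}{D(\tau_h)}.\tag{3}$$

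*Proof.* The $h$th fraction on the left equals $V/v+(U-uV/v)(1-\tau_h)/D(\tau_h)$. It therefore suffices to compute $I(1)$, where $I$ is the polynomial of degree less than $H$ that interpolates $(1-\tau)/D(\tau)$ at the nodes. For some constant $c$,
$$1-\tau-D(\tau)I(\tau)=c\prod_h(\tau-\tau_h).$$
If $u\ne v$, evaluating at the zero of $D$ gives $c=-v(u-v)^{H-1}/\prod_hD(\tau_h)$. Evaluating at $\tau=1$ then gives (3). The case $u=v$ follows by continuity. $\square$

Identity (3) holds for each realized prompt. It raises the sampling noise in $U-V$ to the power $H$ together with the bias, however large the weights $a_h$ are.

### 4.3. Finite-$n$ Rates

**Theorem 2** (Achievability). *Under Assumption 1(b), there are $H$-head layers with $\mathcal R_n(f)\lesssim n^{-\alpha}$. Their scores are inner products $q(y)^\top k_h(z)$ in dimension $n^{O(1)}$ and have size $O(\log n)$. Their values are $a_hg(x)$ with $|a_h|\le n^{O(1)}$.*

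*Proof.* Fix $\gamma>0$ and take $\tau_h=(h-1)/(Hn^3)$. We first treat one query $y\in B_n$ at which Assumption 1(b) and Lemma 1 apply. All estimates are uniform in $y$ and in $\theta\in\operatorname{supp}\Pi$. Set
$$r=(G(y)/n)^{1/(d+4)},\qquad \varepsilon=\Lambda(y)/\sqrt n .$$

Suppose first that $r^2\le n^{-\gamma}$ and $\varepsilon\le n^{-\gamma}$. Let $K=\kappa_{y,r}+1/n$. In head $h$, give token $t$ the score
$$\log\big[(1-\tau_h)K(y_t)+\tau_hS(y,y_t)\big].$$
Since $|S|\le n$, the bracket lies in $[1/(2n),2n]$ for large $n$. Define
$$U_x=\frac1n\sum_{t:x_t=x}K(y_t),\qquad V_x=\frac1n\sum_{t:x_t=x}S(y,y_t),\qquad m_x=\pi_xp_{\eta_x}(y).$$
The output of the layer is the left side of (3), paired with $(g(x))_x$.

A second-order Taylor expansion of $p_{\eta_x}$ and the barycenter condition give $|\mathbb EU_x-m_x|\lesssim r^2$. Also $\kappa_{y,r}\le G(y)r^{-d}=nr^4$, so $\mathbb E\kappa_{y,r}(y_t)^2\lesssim nr^4$. Bernstein's inequality and Lemma 1 now show that, outside an event of negligible probability,
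$$\|U-m\|\lesssim r^2,\qquad \|V-m\|\lesssim\varepsilon .$$
Since $1\lesssim\sum_xm_x\lesssim1$, all denominators in (3) are then $n^{o(1)}$. The error of the layer is
$$\lesssim\varepsilon+(r^2+\varepsilon)^H\lesssim\varepsilon+r^{2H}.$$
On the exceptional event the output is at most $n^{O(1)}$, so that event contributes negligibly to the risk.

If $r^2>n^{-\gamma}$ or $\varepsilon>n^{-\gamma}$, set all scores to zero. The output is then bounded, because $\sum_ha_h=1$. In both cases the conditional risk at $y$ is
$$\lesssim n^{2H\gamma}\min\{1,\varepsilon^2+r^{4H}\}\le n^{2H\gamma}J(y),\qquad J(y):=\min\{1,\Lambda(y)^2/n\}+G(y)n^{-\alpha}.$$
Lemma 1 and Assumption 1(b) give $\int_{B_n}J\,d\nu\lesssim n^{-\alpha}$.

To obtain inner-product scores, partition $B_n$ into $n^{O(1)}$ cells of diameter at most $1/n$. In each cell of positive measure, choose an admissible representative at which $J$ is at most its cell average. Let $q(y)$ be the indicator vector of the cell of $y$, and let $q(y)=0$ outside these cells. Let $k_h(z)$ list the scores constructed for the representatives.

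The target (1) is Lipschitz in $y$, so replacing a query by its representative costs $O(n^{-2})$. The query density is $\lesssim1$ on $B_n$, and queries outside $B_n$ contribute negligibly. Hence $\mathcal R_n(f)\lesssim n^{2H\gamma-\alpha}$. Let $\gamma$ tend to zero slowly with $n$. $\square$

## 5. Geometry: The Poles of the Bayes Posterior

From now on $C\ge3$ unless stated otherwise. For lower bounds we may replace $g$ by one of its nonconstant coordinates, so $g$ is scalar. We fix a query and translate the observation space so that this query is $y=0$. Then
$$\bar g(\theta)=\frac{\sum_xg(x)m_x}{\sum_xm_x},\qquad m_x=\frac{\pi_x}{Z(\eta_x)}.$$
The function $Z$ is entire on $\mathbb C^k$. So $\bar g$ and $p_\theta$ extend meromorphically to complex contexts, and the identity $\int p_\theta\,d\mu=1$ persists.

### 5.1. Continuation to Complex Contexts

Analytic continuation of an approximation usually costs a constant factor in the exponent. The next lemma identifies a situation in which it costs nothing.

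**Lemma 3** (Continuation without loss of exponent). *Let $F_n$ be entire maps from $\mathbb C^N$ to finite-dimensional Hilbert spaces, and let $\varepsilon_n>0$. Assume the following.*

1. *There is a constant $a$ such that $\sup_{|\zeta|\le R}\|F_n(\zeta)\|\lesssim n^a\varepsilon_n$ for every fixed $R$.*
2. *$\|F_n(\zeta)\|\lesssim\varepsilon_n$ at each point of a set $E$ of positive measure in $\mathbb R^N$, or in a translate of $\mathbb R^N$.*

*Then $\sup_{|\zeta|\le r}\|F_n(\zeta)\|\lesssim\varepsilon_n$ for every fixed $r$.*

*Proof.* We may assume that $\varepsilon_n=1$ and $E\subset\mathbb R^N$. By Egorov's theorem applied to $\log^+\|F_n\|/\log n$, we may also assume that $E$ is compact and $\sup_E\|F_n\|\lesssim1$. Enlarge $r$ so that the ball contains $E$.

The multivariate Remez inequality (Brudnyi and Ganzburg, 1973), combined with the Bernstein–Walsh inequality, gives a constant $\Gamma=\Gamma(E,r)$ such that
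$$\sup_{|\zeta|\le r}|P(\zeta)|\le\Gamma^\ell\sup_E|P|$$
for all $\ell\ge1$ and all complex polynomials of degree at most $\ell$. Pairing with unit vectors extends this to vector-valued polynomials.

Fix $\gamma>0$ and let $\ell=\lceil\gamma\log n\rceil$. Choose $R\ge2r$ with $\gamma\log(R/r)>a$. By Cauchy's estimates, $F_n$ differs from its degree-$\ell$ Taylor polynomial on $\{|\zeta|\le r\}$ by at most $(r/R)^\ell\sup_{|\zeta|\le R}\|F_n\|$, which tends to zero. Hence, for large $n$,
$$\sup_{|\zeta|\le r}\|F_n\|\le1+\Gamma^\ell\big(1+\sup_E\|F_n\|\big)\le n^{\gamma\log\Gamma+o(1)}.$$
Since $\gamma$ is arbitrary, the lemma follows. $\square$

**A Patch of Poles.** On a suitable complex line, $Z$ is a nonconstant entire function. It omits at most one value, by Picard's theorem, and it has countably many critical values. Thus all but countably many complex numbers have the form $\pi_x/Z(\eta)$ with $\nabla Z(\eta)\ne0$.

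The hyperplane $\{\sum_xm_x=0\}$ is not a countable union of proper affine subspaces. Hence there is a complex context at which
$$\sum_xm_x=0,\qquad \sum_xg(x)m_x\ne0,\qquad Z(\eta_x)\ne0\ \text{ and }\ \nabla Z(\eta_x)\ne0\ \text{ for all }x.\tag{4}$$
Near this context, each $\eta_x$ has holomorphic coordinates $(m_x,\zeta_x)\in\mathbb C\times\mathbb C^{k-1}$, and the set $\{\sum_xm_x=0\}$ is a hyperplane in these coordinates. Fix a small open ball $\mathcal V$ in that hyperplane, so that (4) holds on its closure.

### 5.2. Which Denominators Can Vanish at the Poles?

**Proposition 1** (Rigidity). *Let $\kappa_n$ be $\mu$-probability densities with $\int\kappa_ne^{c|y|}d\mu\lesssim1$ for every $c$. Let $\mathcal U\subset\mathcal V$ be nonempty and open, and let $\varepsilon_n\ge1/n$. Then*
$$\sup_{\theta\in\mathcal U}\Big|\int\kappa_np_\theta\,d\mu\Big|\lesssim\varepsilon_n\quad\Longrightarrow\quad\int|y|^2\kappa_n\,d\mu\lesssim\varepsilon_n .$$

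*Proof.* Write $\int\kappa_np_\theta\,d\mu=\sum_x\Phi_x(\eta_x)$, where
$$\Phi_x(\eta)=\frac{\pi_x}{Z(\eta)}\int\kappa_n(x,y)e^{\eta^\top y}d\nu(y).$$
Fix $\theta^\circ\in\mathcal U$. The directions $\partial_{\zeta_x}$ and $\partial_{m_x}-\partial_{m_{x'}}$ are tangent to $\mathcal V$. Cauchy's estimates therefore give, at points of $\mathcal V$ near $\theta^\circ$,
$$|\partial_{\zeta_x}\Phi_x(\eta_x)|\lesssim\varepsilon_n,\qquad |\partial_{m_x}\Phi_x(\eta_x)-\partial_{m_{x'}}\Phi_{x'}(\eta_{x'})|\lesssim\varepsilon_n\quad(x\neq x').$$
A third class can compensate for any small changes of $\eta_x$ and $\eta_{x'}$. So these bounds hold with $\eta_x$ and $\eta_{x'}$ varying independently in fixed neighborhoods.

It follows that all the derivatives $\partial_{m_x}\Phi_x$ are within $n^{o(1)}\varepsilon_n$ of one number $c$. Integrating, we obtain numbers $c_x$ such that, near $\eta_x^\circ$,
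$$|\Phi_x-cm_x-\pi_xc_x|\lesssim\varepsilon_n .$$
Here $|c|,|c_x|\lesssim1$, because $|\Phi_x|\lesssim1$ locally. Summing over $x$ at $\theta^\circ$ gives $|\sum_x\pi_xc_x|\lesssim\varepsilon_n$.

Dividing by $m_x$ shows that the entire function
$$\Psi_x(\eta)=\int\kappa_n(x,y)e^{\eta^\top y}d\nu(y)-c-c_xZ(\eta)$$
is $\lesssim\varepsilon_n$ on an open set. It is $\lesssim1\le n\varepsilon_n$ on every ball. By Lemma 3 it is $\lesssim\varepsilon_n$ near $\eta=0$, and so are its second derivatives. Take the trace of its Hessian at $0$ and sum with weights $\pi_x$. This gives
$$\Big|\int|y|^2\kappa_n\,d\mu-\Big(\sum_x\pi_xc_x\Big)\int|y|^2d\nu\Big|\lesssim\varepsilon_n ,$$
which proves the claim. $\square$

### 5.3. Fixed Weights: A Sharp Boundary at Three Classes

**Theorem 3** (No fixed layer is Bayes). *Let $C\ge3$, and fix a layer whose scores and values do not depend on $n$. Suppose that for almost every query $y$, every head $h$ and every $c$,*
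$$\int e^{s_h(y,z')}\big(1+\|v_h(y,z')\|\big)e^{c|y'|}\,d\mu(z')<\infty,\qquad z'=(x',y').\tag{5}$$
*Then $\liminf_n\mathcal R_n(f)>0$. Assumption 1 is not required.*

*Proof.* By the strong law, the output converges to $\sum_hN_h(\theta)/D_h(\theta)$, where $D_h=\int e^{s_h}p_\theta\,d\mu$ and $N_h=\int e^{s_h}v_hp_\theta\,d\mu$. If the claim fails, Fatou's lemma shows that this limit equals $\bar g$ almost surely.

Fix a query satisfying (5) at which equality holds for $\Pi$-almost every $\theta$. By (5), both sides are meromorphic in $\theta$, so they agree identically. Clearing denominators and using (4) gives $\prod_hD_h=0$ on $\mathcal V$. Since $\mathcal V$ is connected, one $D_h$ vanishes on all of $\mathcal V$.

Apply Proposition 1 with the fixed density $\kappa\propto e^{s_h}$ and $\varepsilon_n=1/n$. It gives $\int|y|^2\kappa\,d\mu=0$. This is impossible, because $\kappa>0$ and $\nu$ is not a point mass. $\square$

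Condition (5) holds for every standard head acting on an observation concatenated with a one-hot label. Some such condition is needed, since singular kernels can be consistent without a bandwidth (Devroye et al., 1998).

The third class is also needed. With two equally likely classes,
$$\frac{p_1}{p_1+p_2}=\frac{p_2^{-1}}{p_1^{-1}+p_2^{-1}},$$
so a head may estimate reciprocal likelihoods instead.

**Proposition 2** (A repulsive head is Bayes for two classes). *Let $C=2$, $\pi_1=\pi_2$ and $\nu=\mathcal N(0,I_d)$. The fixed head with score $|y-y_t|^2/4$ and value $g(3-x_t)$ satisfies (5) and has risk $O(n^{-1/3})$. Hence Theorem 3 fails for two classes, and so does Theorem 1 when $d>8$.*

*Proof.* Condition (5) holds because $1/4<1/2$. For $Y\sim\mathcal N(\eta,I_d)$ and $a<1/2$,
$$\mathbb Ee^{a|y-Y|^2}=(1-2a)^{-d/2}e^{a|y-\eta|^2/(1-2a)}.$$
Let $U_x=n^{-1}\sum_{t:x_t=x}e^{|y-y_t|^2/4}$ and condition on $(y,\theta)$. Taking $a=1/4$ shows that $\mathbb EU_x\propto1/p_{\eta_x}(y)$. So replacing each $U_x$ by its mean makes the head exactly Bayes.

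The squared error is therefore at most a constant times $\sum_x|U_x/\mathbb EU_x-1|^{4/3}$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_t\xi_t|^{4/3}\le2\sum_t\mathbb E|\xi_t|^{4/3}$ for independent centered $\xi_t$. Together with the case $a=1/3$, it gives
$$\mathbb E|U_x/\mathbb EU_x-1|^{4/3}\le c\,n^{-1/3}e^{|y-\eta_x|^2/3}.$$
The right side is integrable over the query and the context. $\square$

## 6. The Finite-$n$ Converse for Arbitrary Heads

**Theorem 4** (Necessity). *Let $C\ge3$ and let Assumption 1(a) hold. Every sequence of $H$-head layers $f_n$ satisfies*
$$\mathbb E\min\{1,\|f_n-\bar g\|^2\}\ge n^{-\alpha-o(1)}.$$

Because the loss is truncated, the bound does not come from rare large outputs.

The argument for Theorem 3 does not suffice here. Arbitrary heads need not concentrate, and their fluctuations can cancel, as Lemma 2 shows. We therefore represent the prompt by independent bits and continue the whole bit expansion of the layer to the poles.

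Appendix A gives the lower bound $c/n$, which settles the case $d=0$. So let $d>0$, and suppose that the truncated risk is at most $n^{-2\beta}$ along a subsequence, for some $\beta>0$. We must show that $\beta\le2H/(d+4)$. Put $\delta=n^{-2/(d+4)}$.

### 6.1. The Prompt as a Point of the Boolean Cube

Thin the subsequence so that $\sum1/\log n<\infty$. By Markov's inequality and Borel–Cantelli, any nonnegative random variables then satisfy
$$\xi_n\lesssim\mathbb E\xi_n\quad\text{almost surely}.\tag{6}$$
Likewise, events of probability at most $n^{-c}$, for a fixed $c>0$, occur only finitely often.

Apply (6) to the conditional risk given $(\theta,y)$. By Fubini's theorem, we can fix a query satisfying Assumption 1(a) at which the conditional truncated risk is $\lesssim n^{-2\beta}$ for every $\theta$ in a set $\Theta_0$ of positive Lebesgue measure. Translate this query to $0$ and write $K_h(z)=e^{s_h(0,z)}$.

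Intersect $\Theta_0$ with a small closed ball, keeping its measure positive. Let $p^-$ and $p^+$ be the pointwise minimum and maximum of $p_\theta$ over that ball. Define
$$\varphi=\tfrac34p^-,\qquad a=\int(p^+-\varphi)\,d\mu,\qquad \rho=\frac{p^+-\varphi}{a},\qquad w_\theta(z)=\frac{p_\theta(z)-\varphi(z)}{\rho(z)}.$$
As the ball shrinks, $a\to1/4$, so we may assume $a\le1/2$. For observations in $B_n$, both $\rho$ and $\varphi$ are $n^{o(1)}$, and $1\lesssim w_\theta\le1/2$ for $\theta\in\Theta_0$.

Draw a *pool* of independent tokens $z_t^1\sim\rho$ and $z_t^0\sim\varphi/\int\varphi\,d\mu$, for $t\le n$. The law of the pool does not depend on $\theta$. Given the pool, draw independent bits $b_t$ with means $w_t(\theta)=w_\theta(z_t^1)$.

The token $z_t^{b_t}$ has density $(p_\theta-\varphi)+\varphi=p_\theta$. So $(z_t^{b_t})_t$ is a prompt from context $\theta$. For a fixed pool, the denominator of head $h$ is the affine function
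$$D_h(b)=\sum_t\big[b_tK_h(z_t^1)+(1-b_t)K_h(z_t^0)\big],$$
and its numerator is also affine in $b$.

Almost surely, all pool observations lie in $B_n$ for large $n$. By (6) and Fubini's theorem, almost every sequence of pools also satisfies
$$\mathbb E_{b\sim w(\theta)}\min\{1,|f_n-\bar g(\theta)|^2\}\lesssim n^{-2\beta}\quad\text{for almost every }\theta\in\Theta_0.\tag{7}$$

### 6.2. Each Denominator Misses the Poles

Fix $\gamma\in(0,1/2)$. The next lemma freezes the few bits that can dominate a head. It then bounds from below the sum of the head's value at a pole and its remaining noise.

**Lemma 4** (Bias or noise). *For almost every sequence of pools, there are a further subsequence, positive rescalings of the $K_h$, sets $I\subset\{1,\dots,n\}$ with $|I|\lesssim n^\gamma$, bits $(b_t^*)_{t\in I}$, and a fixed point $\theta^*\in\mathcal V$ with the following property. Let $\tilde w(\theta)$ equal $b^*$ on $I$ and $w(\theta)$ elsewhere, and put*
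$$\Delta_h=\big(K_h(z_t^1)-K_h(z_t^0)\big)_{t\notin I},\qquad \sigma_h=\|\Delta_h\|_2,\qquad W_h(\theta)=|D_h(\tilde w(\theta))|+\sigma_h .$$
*Then for every $h$,*
$$\max_{b\in\{0,1\}^n}D_h(b)\lesssim1,\qquad W_h(\theta^*)\gtrsim\delta,\qquad \|\Delta_h\|_\infty\lesssim n^{-\gamma}W_h(\theta^*).\tag{8}$$

*Proof.* **Step 1: Freeze the Largest Scores.** To break ties, attach to each token an independent uniform mark that the heads ignore, and include the mark in $\mu$. Among the tokens with observation in $B_n$, choose a set $E_h$ of $\mu$-measure $n^{\gamma-1}$ and a level $M_h$ such that $K_h\ge M_h$ on $E_h$ and $K_h\le M_h$ on the rest. Let $\mathcal G$ be the set of tokens with observation in $B_n$ that lie in no $E_h$.

Let $I$ be the set of positions whose pair contains a token outside $\mathcal G$. The following hold almost surely for large $n$.

- $|I|\lesssim n^\gamma$, by (6).
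- Each $E_h$ contains $\gtrsim n^\gamma$ pool tokens, by Chebyshev's inequality.
- No pair has both tokens outside $\mathcal G$, since such a pair exists with probability $\lesssim n^{2\gamma-1}$.

For $t\in I$, let $b_t^*$ select the token outside $\mathcal G$. Let $\chi_h$ be the sum of $K_h$ over these selected tokens. Then
$$\|\Delta_h\|_\infty\le M_h\lesssim n^{-\gamma}\chi_h.\tag{9}$$

Rescale $K_h$, and with it $M_h$ and $\chi_h$, so that
$$\kappa_h:=\chi_h+nK_h\mathbf 1_{\mathcal G}$$
is a $\mu$-probability density. This does not change the layer. The scale factor is random, so all means and variances below are computed before rescaling. The resulting inequalities are homogeneous and are then rescaled.

By (6), the sum of $K_h$ over the whole pool is $\lesssim\chi_h+n\int_{\mathcal G}K_h\,d\mu=1$. This proves the first bound in (8). It also shows that $W_h\lesssim1$ on $\mathcal V$.

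**Step 2: Compare with the Population Denominator.** Let $\tau_h^2=n\int_{\mathcal G}K_h^2\,d\mu$. The quantity $D_h(\tilde w(\theta))-\chi_h$ is the sum over all $t$ of
$$\mathbf 1_{\mathcal G}(z_t^1)\mathbf 1_{\mathcal G}(z_t^0)\big[w_t(\theta)K_h(z_t^1)+(1-w_t(\theta))K_h(z_t^0)\big].$$
These terms are independent, and each has mean
$$\mathbb P(z^0_t\in\mathcal G)\int_{\mathcal G}K_h(p_\theta-\varphi)\,d\mu+\frac{\int_{\mathcal G}(1-w_\theta)\rho\,d\mu}{\int\varphi\,d\mu}\int_{\mathcal G}K_h\varphi\,d\mu .$$
We have $\int(1-w_\theta)\rho\,d\mu=\int\varphi\,d\mu$, also for complex $\theta$. So both prefactors differ from $1$ by $\lesssim n^{\gamma-1}$. The variance of the sum is $\lesssim\tau_h^2$.

These bounds are uniform on a small neighborhood of $\overline{\mathcal V}$ in $\mathbb C^{kC}$, where the centered sum is holomorphic. Its supremum on $\mathcal V$ is bounded by a constant times its $L^2$ norm on that neighborhood. Applying (6) to the square of this norm gives
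$$\sup_{\theta\in\mathcal V}\Big|D_h(\tilde w(\theta))-\int\kappa_hp_\theta\,d\mu\Big|\lesssim\tau_h+n^{-1/2}.\tag{10}$$

**Step 3: Compare with the Realized Noise.** Since $\rho,\varphi\gtrsim1$ on $\mathcal G$,
$$\mathbb E\sigma_h^2\gtrsim n\iint_{\mathcal G\times\mathcal G}\big(K_h(z)-K_h(z')\big)^2d\mu\,d\mu=2\mu(\mathcal G)\tau_h^2-2n\Big(\int_{\mathcal G}K_h\,d\mu\Big)^2 .$$
Also $\operatorname{Var}(\sigma_h^2)\le M_h^2\,\mathbb E\sigma_h^2$. By (6), this gives $\mathbb E\sigma_h^2\lesssim\sigma_h^2+M_h^2$. After rescaling, $\int_{\mathcal G}K_h\,d\mu\le1/n$, and therefore
$$\tau_h\lesssim\sigma_h+M_h+n^{-1/2}.\tag{11}$$

**Step 4: Apply Rigidity.** Let $\mathcal U\subset\mathcal V$ be nonempty and open, and put $\varepsilon=\sup_{\mathcal U}W_h+M_h+n^{-1/2}$. By (10) and (11),
$$\sup_{\mathcal U}\Big|\int\kappa_hp_\theta\,d\mu\Big|\lesssim\varepsilon,\qquad \|\kappa_h\|_{L^2(\mu)}\le1+\sqrt n\,\tau_h\lesssim\sqrt n\,\varepsilon .$$
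Proposition 1, applied after averaging out the mark, gives $r^2:=\int|y|^2\kappa_h\,d\mu\lesssim\varepsilon$.

This has two consequences. First, $\chi_h\lesssim\varepsilon$, because $\kappa_h\ge\chi_h$ everywhere. Second, at least half of the mass of $\kappa_h$ has its observation in $B(0,2r)$. Cauchy–Schwarz and Assumption 1(a) then give
$$\tfrac14\le\|\kappa_h\|_2^2\;\nu(B(0,2r))\lesssim n\,\varepsilon^{2+d/2},$$
so $\delta\lesssim\varepsilon$.

Thus $\delta+\chi_h\lesssim\varepsilon$. By (9) and $d>0$, the terms $M_h$ and $n^{-1/2}$ are smaller than $\delta+\chi_h$ by a power of $n$. We conclude that
$$\sup_{\mathcal U}W_h\gtrsim\delta+\chi_h\quad\text{for every nonempty open }\mathcal U\subset\mathcal V.\tag{12}$$

**Step 5: Find One Pole for All Heads.** The functions
$$u_{h,n}(\theta)=\frac1{\log n}\log\frac{W_h(\theta)}{\delta+\chi_h}$$
are subharmonic on the ball $\mathcal V$, since $W_h$ is a nonnegative constant plus the modulus of a holomorphic function. They are uniformly bounded above.

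We use a standard compactness theorem (Hörmander, 1990, Theorem 4.1.9). Such a sequence either tends to $-\infty$ locally uniformly, or has a subsequence that converges in $L^1_{\rm loc}$ to a subharmonic function $u_h$. In the second case, $\limsup_n\sup_Eu_{h,n}\le\sup_Eu_h$ along the subsequence for every compact $E$.

Inequality (12) excludes the first case. It also shows that $\sup_Eu_h\ge0$ for every closed ball $E\subset\mathcal V$. By upper semicontinuity, $u_h\ge0$ everywhere. Pass to a subsequence along which $u_{h,n}\to u_h$ almost everywhere for all $h$, and let $\theta^*$ be a common point of convergence. Then $W_h(\theta^*)\gtrsim\delta+\chi_h$. Together with (9), this proves (8). $\square$

### 6.3. Accuracy Forces the Product to Vanish

Fix a sequence of pools for which (7) and Lemma 4 hold. On the cube, $f_n=P/Q$, where $Q=\prod_hD_h$ and both $P$ and $Q$ have degree at most $H$.

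We identify a function $F$ of degree at most $H$ on the cube with its multilinear extension to $\mathbb C^n$. Its Taylor coefficients at $w$ form the vector
$$J_F(w)=\big(\partial_SF(w)\big)_{S\subset\{1,\dots,n\},\ |S|\le H}.$$
For independent bits with means $w_t$, orthogonality gives
$$\mathbb EF^2=\sum_S|\partial_SF(w)|^2\prod_{t\in S}w_t(1-w_t).\tag{13}$$

**Lemma 5** (Vanishing at the poles). *For every $\theta\in\mathcal V$, $\|J_Q(w(\theta))\|\lesssim n^{-\beta}$.*

*Proof.* Take a real $\theta$ satisfying (7), and let $F=P-\bar g(\theta)Q$. By (8), $|F|\lesssim|f_n-\bar g(\theta)|$ on the cube. Hence $\mathbb E\min\{1,F^2\}\lesssim n^{-2\beta}$.

If each bit takes each value with probability at least $\lambda$, hypercontractivity gives $\|F\|_4\le(\sqrt3\,\lambda^{-1/4})^H\|F\|_2$ (O'Donnell, 2014, Theorem 10.21). Here $\lambda\gtrsim1$. The Paley–Zygmund inequality therefore yields $\mathbb P(F^2\ge\frac12\mathbb EF^2)\gtrsim1$. Since $\beta>0$, it follows that $\mathbb EF^2\lesssim n^{-2\beta}$. By (13),
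$$\|J_P(w(\theta))-\bar g(\theta)J_Q(w(\theta))\|\lesssim n^{-\beta}.\tag{14}$$

At one such $\theta$ we also have $\mathbb EQ^2\lesssim1$, and hence $\mathbb EP^2\lesssim1$. By (13) and re-expansion at the origin, all monomial coefficients of $P$ and $Q$ are $\lesssim n^H$.

Now consider
$$F_n(\theta)=\Big(\prod_xZ(\eta_x)\Big)^{H+1}\Big[\Big(\sum_xm_x\Big)J_P(w(\theta))-\Big(\sum_xg(x)m_x\Big)J_Q(w(\theta))\Big].$$
Each function $w_t(\theta)\prod_xZ(\eta_x)$ is entire. It is $\lesssim1$ on every fixed ball, because the pool observations lie in $B_n$. Thus $F_n$ is entire and $\lesssim n^{3H}$ on every fixed ball.

By (14), $\|F_n\|\lesssim n^{-\beta}$ on a real set of positive measure. Lemma 3 extends this bound to every ball. On $\mathcal V$, the first term of $F_n$ vanishes, and the factor multiplying $J_Q$ is nonzero by (4). $\square$

### 6.4. The Product Cannot Vanish Faster Than Its Factors

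On the cube, a product of nonzero affine functions can vanish identically, as $b_1(1-b_1)$ does. The last bound in (8) rules out such cancellation.

**Lemma 6** (Product bound). *With $W_h=W_h(\theta^*)$,*
$$\|J_Q(w(\theta^*))\|\gtrsim n^{-\gamma H/2}\prod_hW_h .$$

*Proof.* We move to a point at which every denominator is much larger than its noise. Put $\lambda=n^{\gamma/2}$, and call head $h$ *noisy* if $\sigma_h>W_h/(4H\lambda)$. Extend each $\Delta_h$ by zero on $I$. With $c_h$ independent and uniform on $[-1,1]$, set
$$\xi=\lambda\sum_{h\text{ noisy}}c_h\frac{\Delta_h}{\sigma_h},\qquad w'=\tilde w(\theta^*)+\xi .$$
Then $\|\xi\|_2\le H\lambda$. By (8), $\|\xi\|_\infty\lesssim\lambda^2n^{-\gamma}=1$, so $\|w'\|_\infty\lesssim1$.

A head that is not noisy satisfies $|D_h(w')|\ge W_h-\sigma_h-H\lambda\sigma_h\ge W_h/2$. For a noisy head, $D_h(w')$ is affine in $c_h$ with slope $\lambda\sigma_h$. Hence $|D_h(w')|<\lambda\sigma_h/(2H)$ has probability at most $1/(2H)$. By a union bound, some choice of the $c_h$ gives
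$$|D_h(w')|\ge\frac{\max\{W_h,\lambda\sigma_h\}}{8H^2}\quad\text{for all }h.\tag{15}$$

The multilinear extension satisfies $Q(w')=\mathbb E'\prod_hD_h(b)$, where $\mathbb E'$ is summation against the complex product weights $\prod_t(w_t')^{b_t}(1-w_t')^{1-b_t}$. Under $\mathbb E'$, distinct coordinates factor and $\mathbb E'(b_t-w_t')=0$. Moments of order at most $H$ are $\lesssim1$, and the coordinates in $I$ are constant. Expanding the product gives
$$Q(w')=\sum_{A\subset\{1,\dots,H\}}\ \prod_{h\notin A}D_h(w')\ \cdot\ \mathbb E'\prod_{h\in A}\Delta_h^\top(b-w').$$

In the last factor, a term survives only if each position that occurs in it occurs at least twice. For any set $A'$ of at least two heads, Cauchy–Schwarz gives $\sum_t\prod_{h\in A'}|\Delta_{h,t}|\le\prod_{h\in A'}\sigma_h$. So the last factor is $\lesssim\prod_{h\in A}\sigma_h$ in modulus. By (15), the term $A=\emptyset$ dominates, and $|Q(w')|\gtrsim\prod_hW_h$.

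Finally, $\|w'-w(\theta^*)\|_2\lesssim|I|^{1/2}+\lambda\lesssim n^{\gamma/2}$. Taylor expansion and Cauchy–Schwarz give
$$|Q(w')|\le\|J_Q(w(\theta^*))\|\,\big(1+\|w'-w(\theta^*)\|_2^2\big)^{H/2},$$
which proves the lemma. $\square$

*Proof of Theorem 4.* Lemmas 4–6 give
$$n^{-\beta}\gtrsim\|J_Q(w(\theta^*))\|\gtrsim n^{-\gamma H/2}\delta^H$$
along a subsequence. Hence $\beta\le2H/(d+4)+\gamma H/2$. Let $\gamma\to0$, and combine the result with the bound $c/n$ of Appendix A. $\square$

## 7. Related Work

The ICE problem and the use of the attention output as the estimate come from Kunde et al. (2025). The exponential-family formulation, and the question of when several heads are necessary, come from Rubacher (2026). Gabet et al. (2026) give exact infinite-prompt denoisers for two-component Gaussian mixtures with means of equal norm, and observe that dot-product scores miss the quadratic offsets of the posterior. Barnfield et al. (2026) prove an infinite-prompt limitation of one attention layer in a multi-modal regression model. Theorem 3 shows that, with three classes and a full-dimensional set of contexts, no finite collection of fixed integrable heads supplies the missing offsets. Theorem 1 measures the cost once the weights may depend on $n$.

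Attention is compared with kernel smoothing by Collins et al. (2024) and Fokoué (2026). He et al. (2025) show that in linear regression one trained head acts nonparametrically, while two heads of opposite sign act parametrically. That positivity limits linear smoothers goes back to Rosenblatt (1956) and Korovkin (1960). Combining kernels to cancel bias appears in Schucany and Sommers (1977) and Terrell and Scott (1980). Lemma 1 is a variant of projection estimation for analytic densities; see Hasminskii and Ibragimov (1990). Our construction differs from classical bias reduction in that it also raises the sampling noise to the power $H$.

Clearing softmax denominators to obtain a low-degree polynomial is an established method for head lower bounds on Boolean functions (Hsu and Xu, 2026; Rajaraman et al., 2026). Opazo (2026) applies it to indicators of token replacements. Separating a few large coefficients from a flat remainder is familiar from the study of threshold functions (Servedio, 2007). We use these ideas in Section 6. Degree alone does not give a statistical rate. Here the rate comes from continuation in the context parameter and from the rigidity of positive denominators at the poles.

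## 8. Discussion and Limitations

**Scope.** The results describe one attention layer with a linear readout and no positional encodings. A nonlinear map after the layer escapes them, since a uniform head can collect the class means and that map can evaluate the plug-in posterior. We also require $Z$ to be finite everywhere and the class parameters to vary over a set of positive measure. The first condition excludes Gamma models. The second excludes tied channel models such as that of Kunde et al. (2025).

**Scaling.** The dimension and the number of heads are fixed as $n$ grows. We determine exponents, and the $n^{o(1)}$ factors may be large at practical prompt lengths. The optimal exponent for two classes is not determined here.

**Optimization Caveat.** The lower bound applies to the outcome of any training procedure. The upper bound is an existence result that uses polynomial width and polynomially large output weights. We do not claim that gradient descent finds it, or that narrow heads attain it.

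## 9. Conclusion

When attention must infer the context from examples, its best risk is $n^{-\min\{1,4H/(d+4)\}+o(1)}$. Each softmax denominator misses the poles of the Bayes posterior by a nonparametric amount, and $H$ heads can at best multiply these errors. The parametric exponent therefore takes exactly $\lceil1+d/4\rceil$ heads, whatever the curvature of the family.

## Impact Statement

This work is theoretical. It shows that posteriors read directly from a layer with few heads can converge slowly on simple continuous models, which matters when such outputs are used as calibrated probabilities. The head counts concern the architecture in (2) and should not be taken as prescriptions for deep models.

## A. The Parametric Floor

We record the standard two-point argument showing that every estimator has truncated risk at least $c/n$ for large $n$. As before, we take $g$ scalar.

Choose a class $x$ that maximizes $g$, and a unit vector $e$ such that $e^\top y$ is not $\nu$-almost surely constant. Obtain $\theta'$ from $\theta$ by adding $e/\sqrt n$ to $\eta_x$. Let $\Gamma_n=\bar g(y,\theta')-\bar g(y,\theta)$. Then
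$$\sqrt n\,\Gamma_n\longrightarrow \mathbb P(x\mid y,\theta)\,\big(g(x)-\bar g(y,\theta)\big)\,e^\top\big(y-\nabla\log Z(\eta_x)\big),$$
and this limit is nonzero with positive probability.

The two prompt laws have Kullback–Leibler divergence $O(1)$, uniformly on $\operatorname{supp}\Pi$. Their overlap is therefore bounded below. Consequently, the conditional truncated risks at $(\theta,y)$ and $(\theta',y)$ sum to at least $c\min\{1,\Gamma_n^2\}$.

Let $j(\theta,y)$ be the joint density of the context and the query with respect to Lebesgue measure times $\nu$. Integrating the last bound gives
$$2n\,\mathbb E\min\{1,|f-\bar g|^2\}\ge c\iint\min\{j(\theta,y),j(\theta',y)\}\,\min\{1,n\Gamma_n^2\}\,d\theta\,d\nu(y).$$
Translation is continuous in $L^1$, so the first minimum converges to $j$ in $L^1$. The right side therefore converges to a positive constant. $\square$
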